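# Sampled Prompts Are Universal for Frozen Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph prompt tuning adapts a frozen graph neural network (GNN) by adding learnable vectors to the node features. Fang et al. (2023) proposed that such prompts can replace any prompting function and can outperform fine-tuning. Their universality proof treats linear networks and picks a new prompt for every graph. When one prompt must serve all graphs, the claim fails for both of their methods, GPF and GPF-plus.

We show that universality holds after one change to GPF-plus: each node *samples* a basis vector from its attention distribution instead of averaging. For every deep nonlinear GIN that satisfies two explicit conditions, with one fixed linear head, the expected outputs of sampled prompts on bounded-degree graphs are **exactly all functions of the receptive field**. One prompt works on graphs of all sizes, including graphs without features. On every dataset, gradient flow on the attention offsets reaches a squared loss at most that of fine-tuning at any width. The loss is generically smaller when the data contain local structure invisible to the Weisfeiler–Leman test. With high probability, the condition on the weights holds for any wide pre-trained model of bounded spectral norm after a small random perturbation.

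## 1 Introduction

Pre-trained GNNs are usually adapted to a downstream task by changing their weights. Prompt tuning changes the input instead. Early graph prompts were structural templates, each tied to a particular pre-training task. Fang et al. (2023) replaced these templates with additive feature prompts. They argued that feature prompts are *universal*, meaning that they reproduce any transformation of the input graph, and *effective*, meaning that they can beat fine-tuning.

The existing theory supports much less. Their universality theorem concerns a linear network and a single graph, although in practice one prompt is applied to every graph. Their effectiveness theorem constructs one favorable labeling, again for a linear network. The question behind their work therefore remains:

*Can one feature prompt make a given frozen nonlinear GNN perform an arbitrary downstream task, on all graphs at once?*

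A network with $L$ rounds of message passing sees only $L$ hops, so the task must be local. We prove that, in expectation and on bounded-degree graphs, locality is the only restriction once the prompt is sampled. Our contributions are as follows.

- **Universality.** Sampled prompts realize exactly the functions of the $L$-hop receptive field, with the backbone and the head both fixed (Theorem 1). On connected graphs of radius less than $L$, one prompt reproduces any prompting function followed by any model (Corollary 1).
- **Effectiveness.** Gradient flow finds a prompt whose expected predictions fit any dataset at least as well as any fine-tuned network of the same depth. We give a condition under which it is strictly better for almost all labels (Theorem 2).
- **Applicability.** Our condition on the weights holds near arbitrary wide pre-trained models of bounded spectral norm, whatever objective produced them (Theorem 3).

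## 2 Related work

**Theory of Graph Prompts.** Sun et al. (2023) extended the argument of Fang et al. to prompt subgraphs. The closest analysis is by Wang, Sun and Cheng (2025). They obtain exact simulation on a single graph for nonlinear GCNs with full-rank weights. For a finite batch, they give a lower bound on the error of one prompt vector and an upper bound on the error of several tokens. We obtain an exact identity on an infinite class of graphs.

Sampling prompts from a codebook already appears as a practical device in Li et al. (2024); our contribution is the theory. For transformers, universality of prompting is known for constructed weights (Petrov et al., 2024) and random weights (Hsu and Lai, 2026).

**Randomized GNNs.** Deterministic message passing is bounded by the Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019). Random node features remove this bound (Sato et al., 2021; Abboud et al., 2021; Gonon et al., 2026), although many trials may be needed (Nerem et al., 2026). Those universality theorems fix the noise and choose the network for the task. Eitan et al. (2025) use input derivatives and also choose the network. Here the network and the head are fixed, and the whole task must be encoded in the law of the noise.

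**Proof Techniques.** Our condition on the weights uses the bent activation boundaries studied by Rolnick and Kording (2020). Proposition 2 adapts the use of flags to separate sign functions on a hyperplane arrangement (Varchenko and Gelfand, 1987). Proposition 3 follows the principle that polynomials far from being sums of products are algebraically independent (Ananyan and Hochster, 2020). Proposition 5 is the scaling argument of Chizat et al. (2019). We prove the forms we need.

## 3 Methodology

Section 3.1 fixes notation, and Section 3.2 explains why existing feature prompts are not universal. Section 3.3 defines the sampled prompt, and Section 3.4 states the theorems. The proofs are in the appendix.

### 3.1 Preliminaries

Fix a degree bound $\Delta$ and a finite set $\Sigma\subset\mathbb R^F$ of node features, such as embeddings of atom types. Let $\mathbb G$ be the class of all finite simple graphs $G=(A,X)$ with maximum degree at most $\Delta$ and features in $\Sigma$. The number of nodes $N$ is unrestricted. Continuous features are treated at the end of Appendix A.1.

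**Pre-trained Models.** Put $t=1+\epsilon$ and $S=A+tI$. The backbone $f$ has $J\ge2$ layers:
$$H^0=X,\qquad Z^j=S_jH^{j-1}W_j^\top+\mathbf 1b_j^\top,\qquad H^j=\sigma(Z^j).$$
Here $S_j\in\{S,I\}$, $S_1=S$, and exactly $L$ of the $S_j$ equal $S$. This is a GIN with $L$ rounds and MLPs of any depth.

The activation $\sigma$ is Lipschitz, and $\sigma-\mathrm{ReLU}$ is bounded. Examples are ReLU, GELU, SiLU, ELU and softplus. We write $f_v$ for row $v$ of $H^J$, and $f=\sum_vf_v$ for the graph representation.

**Views.** The *view* $B(G,v)$ is the receptive field of $v$. It is the rooted graph consisting of the nodes within distance $L$ of $v$, their features, and the edges with an endpoint within distance $L-1$. The nodes within distance $L-1$ form its *interior*.

Unlike the computation tree, a view records cycles. Let $T$ be the number of isomorphism types of views in $\mathbb G$, and let $\nu$ be the largest number of nodes in a view.

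### 3.2 Graph Prompt Tuning with a Shared Prompt

GPF adds one vector to every node. GPF-plus adds an attention average $\sum_j\alpha_j(x_u)p_j^b$ of $k$ basis vectors to node $u$. Both face two obstacles.

First, they are node-wise maps, so they obey the WL bound. With constant features, they give equal outputs on $K_{3,3}$ and the triangular prism, since both graphs are 3-regular on six nodes. The prompting function that deletes all edges lying in triangles leaves $K_{3,3}$ unchanged and turns the prism into a matching. Neither method can reproduce it on a backbone that distinguishes these two results.

Second, with constant features GPF-plus reduces to a single vector, however large $k$ is. It then has only $F$ degrees of freedom, while $T$ grows without bound with $\Delta$.

### 3.3 Sampled Graph Prompt Design

A *sampled prompt* has basis vectors $p_1^b,\dots,p_k^b$, projections $a_1,\dots,a_k$ and scalar offsets $\beta_1,\dots,\beta_k$. Each node $u$ independently draws its prompt according to
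$$\Pr[p_u=p_j^b]=\frac{\exp(a_j\cdot x_u+\beta_j)}{\sum_l\exp(a_l\cdot x_u+\beta_l)}.$$
The backbone receives $(A,X+P)$, where $P$ has rows $p_u$.

Apart from the offsets, GPF-plus computes $f(A,X+\mathbb EP)$, whereas we study $\mathbb Ef(A,X+P)$. The prompt sees only the feature of its own node. It has no access to the edges.

### 3.4 Theoretical Analysis

We need one condition on $\epsilon$ and one on the weights. The biases are arbitrary.

**Admissibility.** Call $\epsilon$ *admissible* if $\epsilon>-1$ and $\epsilon$ is not an algebraic integer. Every non-integer rational number above $-1$ is admissible. Eigenvalues of integer matrices are algebraic integers, so admissibility implies that
$$tI+M\ \text{ is invertible for every square integer matrix }M.\tag{1}$$

**Non-degeneracy.** The *skeleton* of $f$ is the bias-free network
$$z_1(p)=W_1p,\qquad z_{j+1}(p)=W_{j+1}\mathrm{ReLU}(z_j(p)).$$
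Suppose that exactly three of its pre-activations vanish at a point $q$. One is in the first layer and has weight vector $w$. The other two are in the last layer, and we number them 1 and 2. Near $q$ we then have
$$z_J(p)=\Lambda p+\gamma\,|w\cdot p|$$
for a matrix $\Lambda$ with rows $\Lambda_i$ and a vector $\gamma$. The weights are *non-degenerate* if there are such a point $q$ and a four-dimensional subspace $V\ni q$ satisfying:

- **(N1)** The functionals $w,\Lambda_1,\Lambda_2$ are linearly independent on $V$, and $\gamma_1\gamma_2\ne0$.
- **(N2)** The map $(p,a)\mapsto\Lambda p+\gamma a$ is injective on $V\times\mathbb R$, even if we keep only the coordinates where $z_J(q)$ is positive.

Thus three activation boundaries must cross somewhere in general position. The condition involves no graphs, so the required width does not grow with $\Delta$, with $\Sigma$, or with the task.

**Theorem 1.** *(Universal Capability of Sampled Prompts)* Let $f$ have admissible $\epsilon$ and non-degenerate weights. There are a linear head $\theta$, depending only on $f$, and a constant $C=C(f,\Delta,\Sigma)$ with the following property. For every real function $g$ on the isomorphism types of views, some sampled prompt with $k\le(\nu+4)T$ satisfies
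$$\mathbb E\,[\theta\cdot f_v(A,X+P)]=g(B(G,v))\qquad\text{for all }G\in\mathbb G\text{ and all nodes }v.$$
Its basis vectors have norm at most $C(1+\|g\|_\infty)$. In a single forward pass, the mean-pooled output has variance at most $C(1+\|g\|_\infty)^2/N$.

Conversely, for every sampled prompt and every linear head, the expected output at $v$ is a function of $B(G,v)$.

For example, when $L\ge2$, the frozen model can be prompted to estimate the number of triangles per node with mean squared error $O(1/N)$ in one pass. No choice of weights achieves this without randomness.

The theorem also covers prompting functions that rewrite features, delete or reweight edges according to their endpoint features, or attach a fixed gadget to each node. In each case, the output on the transformed graph is a sum of functions of the original views. On graphs of small radius, no restriction on the prompting function is needed.

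**Corollary 1.** *(Any Prompting Function)* Let $f$ and $\theta$ be as in Theorem 1. Let $Y$ be any isomorphism-invariant real function of graphs, for instance an arbitrary prompting function followed by an arbitrary model. One sampled prompt satisfies
$$\mathbb E[\theta\cdot f(A,X+P)]=Y(G)$$
for all connected $G\in\mathbb G$ of radius less than $L$.

For five rounds, this includes all ego-networks in $\mathbb G$ of up to four hops.

Next we compare with fine-tuning. For a finite dataset $\{(G_i,Y_i)\}$ with $G_i\in\mathbb G$, define
$$l=\sum_i\big(\mathbb E[\theta\cdot f(A_i,X_i+P_i)]-Y_i\big)^2 .$$
Let $l_{\rm FT}$ be the infimum of the squared loss over all deterministic $L$-round message-passing networks with sum readout and a linear head. Their widths and weights are arbitrary, and they may also use GPF or GPF-plus. Let $\mathbf M_{iB}$ count the nodes of $G_i$ with view $B$, and put $l_*=\min_g\|\mathbf Mg-Y\|^2$.

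**Theorem 2.** *(Effectiveness on Every Dataset)* Let $f$ and $\theta$ be as in Theorem 1. There is a family of initial prompts, indexed by a scale $\lambda$ and independent of the data, with the following property. For every dataset and all sufficiently large $\lambda$, gradient flow on the offsets alone drives $l$ exponentially fast to $l_*$, and
$$l_*\le l_{\rm FT}.$$
If two graphs in the dataset are WL-indistinguishable but have different view counts, then $l_*<l_{\rm FT}$ for all label vectors outside a hyperplane.

Finally, non-degeneracy does not require any particular pre-training objective.

**Theorem 3.** *(Applicability across Pre-training Strategies)* Fix $J\ge2$ and $R_0,\varrho>0$, and let all layers have width $F$. There is $c>0$ with the following property. Let $\bar W_1,\dots,\bar W_J$ be arbitrary matrices of spectral norm at most $R_0$. Obtain $W^0$ by adding independent $\mathcal N(0,\varrho^2/F)$ noise to every entry.

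With probability tending to one as $F\to\infty$, uniformly in $\bar W$, the weights $W^0$ are non-degenerate, and so is Lebesgue-almost every $W$ with $\max_j\|W_j-W_j^0\|\le c$.

Taking $\bar W$ to be a trained model covers any pre-training followed by small noise. Taking $\bar W=0$ covers almost all weights within a constant spectral distance of Gaussian initialization.

## 4 Scope of the Results

**A condition on $\epsilon$ is necessary.** Take $\epsilon=0$ and the node set $\mathbb Z_6$. Joining each $v$ to $v\pm1$ and $v+3$ gives $K_{3,3}$. Joining it to $v\pm2$ and $v+3$ gives the prism. Their aggregation matrices satisfy $S'=\Pi S$, where the shift $\Pi$ by 3 commutes with $S$.

For the same input matrix, the hidden states of the two graphs therefore differ only by a permutation of rows. With constant features, no sampled prompt distinguishes their pooled outputs, whatever the weights. The same holds for GCN. This is an instance of the classical failure of reconstruction from neighborhoods (Aigner and Triesch, 1993).

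The common choice $\epsilon=0$ is thus excluded for a real reason. It can be repaired without retraining: giving every node an extra self-loop of weight $1/2$ makes $\epsilon$ admissible and does not affect non-degeneracy.

**A degree bound is necessary.** For a fixed prompt, the output at the center of a star with $d$ leaves is $O(d^L)$. It cannot equal an arbitrary function of $d$.

**The number of basis vectors is nearly necessary.** The $T$ expected outputs are a locally Lipschitz function of $k(2F+1)$ parameters, so universality requires $k\ge T/(2F+1)$. For a fixed backbone, Theorem 1 is within a factor $O(\nu)$ of this bound.

**Limitations.** The identities hold in expectation. We do not estimate $C$, and $T$ grows very quickly with $\Delta$ and $L$, so small graphs may need many passes. Our prompts are large, and the original features act mainly through the attention. The results determine what prompts can express and fit; they do not explain how pre-trained knowledge transfers. We report no experiments.

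## 5 Conclusion

Moving the expectation in GPF-plus from the input of the network to its output makes feature prompts universal. One frozen GIN with one fixed head can then express every function of its receptive field on bounded-degree graphs of all sizes, including functions that no fine-tuned model can express. The main remaining question is which targets admit prompts of small variance.

## A Extra Materials for Section 3

### A.1 Proof for Theorem 1

We first find the same small network inside every non-degenerate backbone. We then show that its expected outputs on different views can be moved independently by changing the input law. Finally, we transfer this property to $f$.

For $y,s\in\mathbb R^N$, define
$$\phi_v(y,s)=\Big|(S^Ls)_v+\big(S^{L-1}|Sy|\big)_v\Big|,$$
where the inner absolute value is entrywise. This depends only on the view $B$ of $v$ and the entries of $y,s$ on it, so we also write $\phi_B$. Let $\bar f$ be the backbone with its biases removed and $\sigma$ replaced by ReLU.

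**Proposition 1.** *There are an affine map $p:\mathbb R^3\to V$ and a head $\theta$ with the following property. For every graph and all $y,s,s'\in[-1,1]^N$, the matrix $P$ with rows $p(y_u,s_u,s_u')$ satisfies*
$$\theta\cdot\bar f_v(A,P)=\phi_v(y,s)-\phi_v(y,s').$$

*Proof.* By (N1), there is a linear map $r:\mathbb R^3\to V$ with
$$w\cdot r(y,s,s')=y,\qquad\Lambda_1r(y,s,s')=\gamma_1s,\qquad\Lambda_2r(y,s,s')=\gamma_2s'.$$
Set $p=q+\delta r$, where $\delta>0$ will be small.

Let $Z^j$ denote the pre-activations of $\bar f$, and put $\omega_j=S_j\cdots S_1\mathbf 1$. This vector is positive because $t>0$. After each row is divided by its entry of $\omega_j$, aggregation becomes a convex combination. Since ReLU is homogeneous and 1-Lipschitz, induction gives
$$\|Z_u^j/\omega_{j,u}-z_j(q)\|\le C_j\delta,$$
with $C_j$ independent of the graph. Choose $\delta$ so that every unit, except the three that vanish at $q$, has at every node the sign it has at $q$.

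For the special first-layer unit, write $\mathrm{ReLU}(z)=(z+|z|)/2$. All other activations before layer $J$ act linearly. Aggregation acts on the left and the weights act on the right, so
$$Z^J=S^LP\Lambda^\top+S^{L-1}|SPw|\,\gamma^\top.\tag{2}$$
Since $w\cdot q=\Lambda_1q=\Lambda_2q=0$, this gives
$$|Z^J_{v,1}|=\delta|\gamma_1|\,\phi_v(y,s),\qquad|Z^J_{v,2}|=\delta|\gamma_2|\,\phi_v(y,s').$$

By (2), $Z_v^J=\Lambda\bar p+\gamma a$ for some $(\bar p,a)\in V\times\mathbb R$. The coordinates that are positive at $q$ pass through the last ReLU unchanged. By (N2), they determine $(\bar p,a)$, and hence $Z_v^J$, through a fixed linear map. Therefore
$$|Z^J_{v,i}|=2\,\mathrm{ReLU}(Z^J_{v,i})-Z^J_{v,i}$$
is a fixed linear function of $\bar f_v$. Let $\theta$ compute $|Z^J_{v,1}|/(\delta|\gamma_1|)-|Z^J_{v,2}|/(\delta|\gamma_2|)$. ∎

A *numbered view* is a view without features whose node set is $[n]=\{1,\dots,n\}$. It is specified by its edges and its root. Call a hyperplane in $\mathbb R^n$ *full* if its normal vector has no zero entry. The next proposition says that the kinks of different views cannot cancel.

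**Proposition 2.** *For each $n$ there is a finite set $\mathcal Y\subset\mathbb R$ with the following property. Let $c_B$ be real numbers, not all zero, indexed by the numbered views on $[n]$. Then for some $y\in\mathcal Y^n$, the function $s\mapsto\sum_Bc_B\phi_B(y,s)$ is non-differentiable at almost every point of some full hyperplane.*

*Proof.* Let $S_B$ be the aggregation matrix of $B$, let $\ell_{B,u}$ be its row $u$ regarded as a linear form, and let $U_B$ be the interior. The root row of $S_B^L$ is positive. The root row of $S_B^{L-1}$ is positive on $U_B$ and zero elsewhere. After rescaling each $c_B$ by a positive factor, our function is
$$\sum_Bc_B\,|m_B\cdot s+\psi_B(y)|,\qquad\psi_B(y)=\sum_{u\in U_B}\kappa_{B,u}|\ell_{B,u}(y)|.$$
Here $m_B$ is the root row of $S_B^L$ normalized to unit length, and all $\kappa_{B,u}>0$.

For fixed $y$, group the terms by the pair $(m_B,\psi_B(y))$. Different groups have their kinks on different full hyperplanes, so it suffices to find a group with nonzero total coefficient. The vectors $c$ for which all groups cancel at $y$ form a subspace $K_y$. We show that $\bigcap_{y\in\mathbb R^n}K_y=\{0\}$. By finite dimensionality, finitely many $y$ then suffice, and their entries form $\mathcal Y$.

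*Step 1: a relation among signs.* Suppose $c\ne0$ lies in every $K_y$. Choose $B_0$ with $c_{B_0}\ne0$ and with the largest possible interior. Renumber the nodes so that $U_{B_0}=[r]$. From now on, sum only over views with $c_B\ne0$ and $m_B=m_{B_0}$. Cancellation within each group gives
$$\sum_Bc_B\,e^{\psi_B(y)}=0\qquad\text{for all }y.$$

Fix $y$ at which none of the forms $\ell_{B,u}$ vanishes. For $y'$ near $y$, we have
$$\sum_Bc_B\prod_{u\in U_B}\exp\big(\kappa_{B,u}\operatorname{sgn}(\ell_{B,u}(y))\,\ell_{B,u}(y')\big)=0.$$
The left side is analytic in $y'$, so this holds for every $y'$. Now fix one $y'$ at which no form vanishes, and expand each exponential into $\cosh$ and $\sinh$. For every $y$ at which no form vanishes, we obtain
$$\sum_Bc_B\prod_{u\in U_B}\big(d_{B,u}+d'_{B,u}\operatorname{sgn}\ell_{B,u}(y)\big)=0.\tag{3}$$
The coefficients do not depend on $y$, and every $d'_{B,u}$ is nonzero.

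*Step 2: extracting one coefficient.* By (1), the rows $\ell_1,\dots,\ell_n$ of $S_{B_0}$ form a basis. Define the *level* of a nonzero form as the largest index occurring in its expansion in this basis.

For $\xi\in\{\pm1\}^n$, define $y(\xi)$ by $\ell_i(y(\xi))=\xi_iK^i$. If $K$ is large, each of our finitely many forms $\ell$ satisfies
$$\operatorname{sgn}\ell(y(\xi))=\pm\,\xi_{\mathrm{level}(\ell)},$$
with a sign independent of $\xi$. Substitute $y(\xi)$ in (3), multiply by $\xi_1\cdots\xi_r$, and average over $\xi$.

Since $|U_B|\le r$, a view contributes only if it has exactly $r$ interior rows and their levels are $1,\dots,r$. The view $B_0$ contributes $c_{B_0}\prod_ud'_{B_0,u}\ne0$. We reach a contradiction by showing that no other view contributes.

*Step 3: the levels determine the view.* Suppose $B$ contributes. We prove by induction on $i\le r$ that $i\in U_B$ and $\ell_{B,i}=\ell_i$.

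Let $u\in U_B$ be the node whose row has level $i$. By induction, $u\ge i$. If $u>i$, restrict the rows $\ell_1,\dots,\ell_i,\ell_{B,u}$ to the columns $1,\dots,i,u$. The result is $tI$ plus an integer matrix, yet its rows are dependent. This contradicts (1), so $u=i$.

The difference $\ell_{B,i}-\ell_i$ lies in the span of $\ell_1,\dots,\ell_i$. It vanishes in column $i$, where both entries equal $t$. It also vanishes in each column $j<i$, since symmetry and induction give
$$(S_B)_{ij}=(S_B)_{ji}=(S_{B_0})_{ji}=(S_{B_0})_{ij}.$$
The leading $i\times i$ block of $S_{B_0}$ is invertible by (1). Hence the difference is zero, which completes the induction.

Every edge of a view has an interior endpoint, so $S_B=S_{B_0}$. The matrix $S_B^L$ is invertible and therefore has no parallel rows. Thus $m_B=m_{B_0}$ forces the roots to agree, and $B=B_0$. ∎

Let $\pi=(\pi_x)_{x\in\Sigma}$ be a family of finitely supported signed measures on $\mathbb R^2$, each of total mass one. For each of the $T$ views with features, put
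$$\Phi_B(\pi)=\int\phi_B(y,s)\prod_{u\in B}d\pi_{x_u}(y_u,s_u).$$
This is a polynomial of degree at most $\nu$ in the masses. The *move* $e(x,y,s)$ is the direction that adds $\delta_{(y,s)}-\delta_{(y,0)}$ to $\pi_x$.

**Proposition 3.** *There are a family $\pi$ of probability measures on $[-1,1]^2$, with at most $(\nu+2)T$ atoms in total, and $T$ moves $e_i=e(x_i,y_i,s_i)$ such that:*

1. *both $(y_i,s_i)$ and $(y_i,0)$ have positive mass under $\pi_{x_i}$;*
2. *the derivatives of $\Phi$ at $\pi$ along $e_1,\dots,e_T$ span $\mathbb R^T$.*

*Proof.* Take a finite set $\mathcal Y$ that satisfies Proposition 2 for all $n\le\nu$. Let $\mathcal M$ be the affine space of signed families supported on $\mathcal Y\times\mathbb R$ whose $y$-marginals are uniform. Its directions are spanned by the moves with $y\in\mathcal Y$. We first show that $\Phi|_{\mathcal M}$ has a derivative of rank $T$ somewhere. Suppose it does not.

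*Step 1: a polynomial relation.* For a finite set $\mathcal S\subset\mathbb R$ containing 0, let $\mathcal M_{\mathcal S}$ consist of the members of $\mathcal M$ supported on $\mathcal Y\times\mathcal S$. The Jacobian criterion says that real polynomials are algebraically independent if and only if their gradients are linearly independent at some point. Hence the ideal $I_{\mathcal S}$ of polynomials vanishing on $\Phi(\mathcal M_{\mathcal S})$ is nonzero.

This ideal is prime, being the kernel of a homomorphism into a polynomial ring. It decreases as $\mathcal S$ grows. Chains of prime ideals in $T$ variables have length at most $T$, so some $I_{\mathcal S_0}$ is minimal. For every $\mathcal S$ we then have $I_{\mathcal S_0}=I_{\mathcal S_0\cup\mathcal S}\subseteq I_{\mathcal S}$.

Thus a nonzero polynomial $Q$ vanishes on all of $\Phi(\mathcal M)$. Choose $Q$ of least degree. Its nonzero partial derivatives do not vanish identically on $\Phi(\mathcal M)$, so there is $\pi\in\mathcal M$ with
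$$c=\nabla Q(\Phi(\pi))\ne0.$$

*Step 2: differentiating the relation.* Choose a view with $c_B\ne0$ and with the largest possible number of nodes, $n$. List its node features as $x_1,\dots,x_n$. For $y\in\mathcal Y^n$ and $s\in\mathbb R^n$, consider
$$\pi+\sum_{i=1}^n\eta_i\,e(x_i,y_i,s_i)\in\mathcal M.$$
For $I\subseteq[n]$, let $\partial_I$ differentiate once in each $\eta_i$ with $i\in I$, and evaluate at $\eta=0$.

By the product rule, $\partial_I\Phi_B$ is a sum over injections $\iota$ from $I$ to the nodes of $B$ such that $\iota(i)$ has feature $x_i$. Each term integrates $\phi_B$ against $\delta_{(y_i,s_i)}-\delta_{(y_i,0)}$ at node $\iota(i)$, and against $\pi$ at the remaining nodes. For fixed $y$, it is a continuous piecewise affine function of $(s_i)_{i\in I}$ alone.

Apply $\partial_{[n]}$ to $Q\circ\Phi=0$. By the chain rule, $\sum_Bc_B\,\partial_{[n]}\Phi_B$ is a linear combination of products of functions $\partial_I\Phi_B$ with $I\subsetneq[n]$. The coefficients do not depend on $s$.

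In this sum, views with more than $n$ nodes have $c_B=0$, and views with fewer than $n$ nodes have $\partial_{[n]}\Phi_B=0$. For a view with exactly $n$ nodes, each $\iota$ gives a numbered view $B^\iota$, and
$$\partial_{[n]}\Phi_B=\sum_\iota\phi_{B^\iota}(y,s)+(\text{terms in which some }s_i\text{ is replaced by }0).$$

A piecewise affine function that omits a variable is smooth outside finitely many hyperplanes that are not full. Sums and products of such functions have the same property. Therefore, for every $y\in\mathcal Y^n$, so does
$$s\mapsto\sum_{|B|=n}\sum_\iota c_B\,\phi_{B^\iota}(y,s).$$
A numbered view, together with $x_1,\dots,x_n$, determines $B$. So the coefficients in this sum do not cancel when equal numbered views are collected, and at least one is nonzero. This contradicts Proposition 2.

*Step 3: positivity and support.* We now have a signed family and $T$ moves along which the derivatives of $\Phi$ have nonzero determinant. Regard this determinant as a polynomial in the masses of all atoms involved, including those of the moves. Its degree is at most $T(\nu-1)$.

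Drop the constraint on the $y$-marginals. For each $x$, eliminate the mass of one base atom using total mass one. The resulting polynomial is nonzero, so it has a monomial with nonzero coefficient. Retain:

- the at most $T(\nu-1)$ atoms in this monomial;
- the $|\Sigma|\le T$ base atoms;
- the at most $2T$ atoms of the moves.

Setting all other masses to zero leaves a nonzero polynomial. It is therefore nonzero at some point where all retained masses are positive. Finally, $\phi_B$ is positively homogeneous, so we may scale all atoms into $[-1,1]^2$. ∎

We return to the actual backbone. Given a sampled prompt, let $\mathcal E(\zeta)\in\mathbb R^T$ list its expected outputs on the views after $\zeta\in\mathbb R^k$ is added to its offsets. The map $\mathcal E$ is smooth.

**Proposition 4.** *There are $k\le(\nu+4)T$ and constants $c_0,C_0,\rho,\lambda_0>0$ with the following property. For each $\lambda\ge\lambda_0$, some sampled prompt with $k$ basis vectors of norm at most $C_0\lambda$ satisfies*
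$$\|\mathcal E(0)\|\le C_0,\qquad\|D\mathcal E(\zeta)^\top u\|\ge c_0\lambda\|u\|\quad\text{for all }\|\zeta\|\le\rho,\ u\in\mathbb R^T.$$

*Proof.* Take $\pi$ and the moves from Proposition 3. Define laws $\tilde\pi_x$ on triples as follows. Start with the image of $\pi_x$ under $(y,s)\mapsto(y,s,s)$. For each $i$, within the law for $x_i$, transfer a small positive mass from $(y_i,0,0)$ to $(y_i,s_i,0)$. Transfer the same mass from $(y_i,s_i,s_i)$ to $(y_i,0,s_i)$. Take these masses small enough that no atom is exhausted.

Under $\tilde\pi_x$, both $(y,s)$ and $(y,s')$ have law $\pi_x$. There are $k\le(\nu+4)T$ atoms in total. Index them by $j$, with atom $\tau_j\in[-1,1]^3$ belonging to the feature $x^j\in\Sigma$. Set
$$p_j^b=\lambda\,p(\tau_j),\qquad a_j=2\lambda x^j,\qquad\beta_j=-\lambda\|x^j\|^2+\log\tilde\pi_{x^j}(\tau_j).$$
A node with feature $x$ then selects $j$ with probability proportional to
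$$e^{-\lambda\|x-x^j\|^2}\,\tilde\pi_{x^j}(\tau_j)\,e^{\zeta_j}.\tag{4}$$
As $\lambda\to\infty$, these probabilities converge exponentially fast to the law $\tilde\pi_x^\zeta$ proportional to $\tilde\pi_x(\tau_j)e^{\zeta_j}$ on $\{j:x^j=x\}$. The convergence includes first derivatives in $\zeta$ and is uniform on bounded sets.

The degrees, features, biases and $\sigma-\mathrm{ReLU}$ are bounded. Induction over the layers therefore gives
$$f_v(A,X+\lambda P)=\lambda\bar f_v(A,P)+O(1),\tag{5}$$
uniformly in $P$. Each expected output is a finite sum of outputs multiplied by products of sampling probabilities. By Proposition 1, we obtain
$$\mathcal E/\lambda=\Psi+O(1/\lambda)$$
in $C^1$ on bounded sets, where
$$\Psi(\zeta)=\Phi\big(\text{laws of }(y,s)\text{ under }\tilde\pi^\zeta\big)-\Phi\big(\text{laws of }(y,s')\text{ under }\tilde\pi^\zeta\big).$$

We have $\Psi(0)=0$, which bounds $\mathcal E(0)$. Transferring further mass from $(y_i,0,0)$ to $(y_i,s_i,0)$ corresponds to a smooth curve in $\zeta$ through 0. It changes the first family of laws along $e_i$ and leaves the second unchanged. By Proposition 3, $D\Psi(0)$ is surjective. The derivative bound follows by continuity, for small $\rho$ and large $\lambda_0$. ∎

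**Proposition 5.** *Let $\mathbf M\ne0$ be a matrix with $T$ columns and smallest positive singular value $\mu$, and let $Y$ be any target vector. Suppose $\lambda\ge\lambda_0$ and $c_0\lambda\mu\rho>C_0\|\mathbf M\|+\|Y\|$. Then gradient flow on $l(\zeta)=\|\mathbf M\mathcal E(\zeta)-Y\|^2$ from $\zeta=0$ converges, and $l$ tends exponentially fast to $\min_g\|\mathbf Mg-Y\|^2$.*

*Proof.* Let $\bar Y$ be the projection of $Y$ onto the range of $\mathbf M$, and put $R=\mathbf M\mathcal E(\zeta)-\bar Y$. Then $l$ equals $\|R\|^2$ plus the stated minimum. While $\|\zeta\|\le\rho$, we have
$$\|\nabla l\|=2\|D\mathcal E^\top\mathbf M^\top R\|\ge2c_0\lambda\mu\|R\|.$$
If $R=0$, the flow is stationary. Otherwise, the time derivative of $\|R\|$ is
$$-\frac{\|\nabla l\|^2}{2\|R\|}\le-c_0\lambda\mu\|\nabla l\|\le-2(c_0\lambda\mu)^2\|R\|.$$
The first inequality bounds the length of the trajectory by $\|R(0)\|/(c_0\lambda\mu)<\rho$. So the trajectory stays in the ball and converges. The second gives exponential decay. ∎

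**Completing the proof of Theorem 1.** The output at $v$ depends only on its view and the prompts drawn there. These prompts are independent, with laws determined by the features. Hence the law of the output depends only on the isomorphism type of the view. This proves the converse statement.

For the main statement, apply Proposition 5 with $\mathbf M=I$, $Y=g$ and $\lambda=C'(1+\|g\|_\infty)$, for a sufficiently large constant $C'$. The limit $\zeta$ satisfies $\mathcal E(\zeta)=g$, which is the required identity on every graph.

Each node output is $O(\lambda)$ by (5). Outputs at nodes more than $2L$ apart are independent, and each node has boundedly many nodes within distance $2L$. The variance of the mean is therefore $O(\lambda^2/N)$. ∎

**Proof for Corollary 1.** Call a view *closed* if it has no node at distance exactly $L$ from the root. In a connected graph, a node has a closed view exactly when its eccentricity is less than $L$. The view is then the whole rooted graph.

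For a closed view with underlying graph $G$, let $g$ be $Y(G)$ divided by the number of nodes of $G$ with eccentricity less than $L$. Put $g=0$ on all other views. Apply Theorem 1 and sum over the nodes. ∎

**Extension to continuous features.** Let the features range over a compact set, and let $g$ be continuous in the features of each view. Then $g$ can be approximated uniformly, using a scalar multiple of $\theta$ as the head.

Take $\Sigma$ to be a finite $\eta$-net of the feature set. The image of $\Psi$ contains a neighborhood of zero, so $\Psi(\zeta)=\kappa g$ on the views over $\Sigma$, for some $\zeta$ and $\kappa>0$. Replace (4) by
$$e^{-K\|x-x^j\|^2}\,\tilde\pi^\zeta_{x^j}(\tau_j).$$
A node now draws a net point and then an atom from that point's law. The net point is within $2\eta$ of its feature, except with probability at most $|\Sigma|e^{-3K\eta^2}$.

Use the head $\theta/(\kappa\lambda)$. By (5), as $\lambda\to\infty$ the expected output converges uniformly to the expectation of $g$ on the view whose features are the drawn net points. Choose $\eta$ small, then $K$ large, then $\lambda$ large.

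### A.2 Proof for Theorem 2

Use the prompts of Proposition 4, which depend only on $f$, $\Delta$, $\Sigma$ and $\lambda$. Proposition 5 gives convergence to $l_*$.

The node output of any competing network is a function of the view. Its vector of predictions therefore lies in the range $\mathcal R$ of $\mathbf M$, and $l_*\le l_{\rm FT}$.

Suppose $G_1$ and $G_2$ are WL-indistinguishable. Deterministic message-passing networks give equal outputs on such graphs (Xu et al., 2019; Morris et al., 2019). The competing predictions thus lie in
$$\mathcal R'=\{u\in\mathcal R:u_1=u_2\}.$$
If the view counts differ, then the first two rows of $\mathbf M$ differ, and $\mathcal R'$ has codimension one in $\mathcal R$. Hence
$$l_{\rm FT}\ge\operatorname{dist}(Y,\mathcal R')^2>\operatorname{dist}(Y,\mathcal R)^2=l_*,$$
unless the projection of $Y$ onto $\mathcal R$ lies in $\mathcal R'$. These exceptional $Y$ form a hyperplane. ∎

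### A.3 Proof for Theorem 3

Constants in this proof do not depend on $F$ or $\bar W$. We write "whp" for probability tending to one. A superscript 0 refers to the skeleton with weights $W^0$. Put $h_j^0=\mathrm{ReLU}(z_j^0)$ and $h_0^0(p)=p$.

By standard Gaussian norm bounds, whp $\|W_j^0\|\le R_0+3\varrho$ for all $j$, and the first row $w^0$ of $W_1^0$ has norm at least $\varrho/2$. Condition on $w^0$, and choose orthonormal vectors $e_0,e_1,e_2$ orthogonal to it. Set
$$V=\operatorname{span}(w^0,e_0,e_1,e_2),\qquad p(x)=e_0+r(x_1e_1+x_2e_2),$$
where $x$ lies in the unit disk and $0\le r\le1$. All suprema below are over the unit circle.

A scalar Lipschitz function $d$ on the circle satisfies $\sup d^2\le\frac1{2\pi}\int d^2+2\int|dd'|$. By Cauchy–Schwarz, a vector-valued one satisfies
$$\sum_i\sup d_i^2\le\sup\|d\|^2+4\pi\sup\|d\|\operatorname{Lip}(d).\tag{6}$$
The same argument bounds $\mathbb E\sup(\xi\cdot d)^2$ by the right side of (6) when $\xi$ is a standard Gaussian vector.

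*Step 1: many units copy a given linear readout.* Condition on the layers before $j$, and write $h(x)=h_{j-1}^0(p(x))$. Let $u$ be a vector of bounded norm determined by those layers, and let $R$ be a constant. We claim that whp a positive constant fraction of the units $i$ in layer $j$ satisfy
$$\sup\big|\sqrt F\,z_{j,i}^0(p(x))-R\,u\cdot h(x)\big|\le C_1.\tag{7}$$
The fraction depends on $R$ and on the bound for $\|u\|$, but $C_1$ does not.

Indeed,
$$\sqrt F\,z_{j,i}^0=\sqrt F\,(\bar W_jh)_i+\varrho\,\xi_i\cdot h,$$
with independent standard Gaussian vectors $\xi_i$. In layer 1 we omit the conditioned first row. The function $h$ has bounded norm and Lipschitz constant. By (6) and Markov's inequality, for a suitable $C_1$ the first term has absolute value at most $C_1/2$ on the circle for at least half of the indices. Likewise, the symmetric set
$$\{\xi:\sup|\varrho\,\xi\cdot h|\le C_1/2\}$$
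has Gaussian measure at least $1/2$.

Translating a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/2}$, as one sees by averaging the densities for the shifts $\pm v$. Take $v=Ru/\varrho$. Each of the indices just selected then satisfies (7) with probability bounded below, independently. The claim follows from the law of large numbers.

*Step 2: the input coordinates survive to the last layer.* Call a function $\chi$ on the circle *readable at layer $j$* if, for every $\eta>0$, whp there is a vector $u$ with
$$\sup|u\cdot h_j^0(p(x))-\chi(x)|\le\eta$$
and with norm bounded independently of $F$. Readable functions form a linear space.

If $\chi\ge1$ is readable at layer $j-1$, then it is readable at layer $j$. To see this, take a readout $u$ with error less than 1, so that $u\cdot h\ge0$. Inequality (7) then remains true with $h_{j,i}^0$ in place of $z_{j,i}^0$. Let $I$ be the set of units satisfying (7). The readout
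$$u'=\sqrt F\,\mathbf 1_I/(R|I|)$$
has bounded norm and adds at most $C_1/R$ to the error. Take $R$ large.

First let $r=0$ and $\chi=1$. Using (7) with large $R$, we find a constant $\alpha>0$ such that whp every layer has at least $\alpha F$ units with $\sqrt F\,z_{j,i}^0(e_0)\ge1$. Now fix $r>0$ so small that, throughout the disk and for all $j$,
$$\|z_j^0(p(x))-z_j^0(e_0)\|\le\sqrt\alpha/4.$$

For this $r$, the functions $1$, $2+x_1$ and $2+x_2$ are readable at layer 0. Hence $x_1$ and $x_2$ are readable at layer $J-1$. Apply (7) once more with a large $R$. Whp, for a constant fraction of the last-layer units, $\sqrt F\,z_{J,i}^0(p(x))/R$ is uniformly within $1/4$ of $x_1$ on the circle. The same holds for $x_2$.

*Step 3: the boundaries cross.* Let $W$ be any weights within distance $c$ of $W^0$, and let $w$ be the first row of $W_1$. For small $c$, define
$$q(x)=p(x)-\frac{w\cdot p(x)}{w\cdot w^0}\,w^0\ \in\ (V\cap w^\perp)\setminus\{0\}.$$
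On the disk, each difference $z_j(q(x))-z_j^0(p(x))$ has norm $O(c)$ and Lipschitz constant $O(1)$. By (6), only $O(c)F$ of the last-layer coordinates, scaled by $\sqrt F/R$, change by more than $1/4$ anywhere on the circle.

For small $c$, there therefore remain two units whose scaled pre-activations at $q(x)$ are within $1/2$ of $x_1$ and $x_2$ respectively. This pair has winding number one around the origin as $x$ traverses the circle. So it vanishes at some $x^*$ in the disk. Put $q=q(x^*)$.

After decreasing $c$, we also have $\|z_j(q)-z_j^0(e_0)\|\le\sqrt\alpha/2$. For large $F$, every layer thus has at least $3\alpha F/4\ge5$ positive units at $q$.

*Step 4: general position.* Fix $V$ and a vector $w$ not orthogonal to it, and put $E=V\cap w^\perp$. We show that, for almost every choice of the remaining weights, every point $q$ of the kind found in Step 3 witnesses non-degeneracy.

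Fix sets $I_1,\dots,I_{J-1}$ of at least five units each, with the unit $w$ outside $I_1$. There are finitely many choices. Replace the ReLU in each layer $j<J$ by projection onto $I_j$, except that the unit $w$ outputs $(w\cdot p+a)/2$. All pre-activations become linear functionals of $(p,a)\in V\times\mathbb R$.

By induction over the layers, the following hold for almost all weights before layer $J$:

- the output of each of these layers is an injective function of $(p,a)$;
- every pre-activation in these layers, except $w$, is a nonzero functional on $E\times\{0\}$.

By injectivity, the map from $W_J$ to the list of last-layer functionals on $V\times\mathbb R$ is linear and surjective. Preimages of null sets under this map are null. Hence, for almost every $W_J$:

- any two last-layer functionals have a one-dimensional common kernel in $E\times\{0\}$, and no other pre-activation except $w$ vanishes identically on it;
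- each last-layer functional has a nonzero coefficient of $a$;
- any five of them are linearly independent.

Take $I_j$ to be the set of positive units at $q$. At $(q,0)$, the linear functionals agree with the true pre-activations, and the last-layer map is $(p,a)\mapsto\Lambda p+\gamma a$. The first two properties show that exactly three pre-activations vanish at $q$ and that (N1) holds. The third gives (N2).

Given $w^0$, the remaining entries of $W^0$ have a density, so $W^0$ is non-degenerate whp. By Fubini's theorem, so is almost every $W$ within distance $c$ of it. ∎
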